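# On the Boundary of Generative Path Collapse: A Complete Existence Criterion for Diffusion Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion steering multiplies real powers of noised expert densities, and the product defines a distribution only if it can be normalized. For compactly supported targets, Lee et al. (2026a) decide this from the sign of a coefficient $C(t)$ and leave the case $C(t)=0$ undecided. We give a necessary and sufficient criterion for all *polyhedral* targets. This class contains every empirical measure and every density bounded above and below on a finite union of polytopes. In dimension $d$, the product is normalizable exactly when finitely many vectors of length $d+2$, each affine in the exponents, are lexicographically positive. The length $d+2$ is optimal, because experts on one or two coordinates already produce tails with $d-1$ nested logarithms. For arbitrary compactly supported densities, we decide the boundary case whenever the supports determine the answer. We also extend the sign criterion to unbounded targets and non-Gaussian priors.

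## 1 Introduction

Classifier-free guidance (Ho & Salimans, 2021), products of experts and contrastive guidance combine pretrained models through a function $h_t=\prod_i (q^{(i)}_t)^{\gamma_i(t)}$. Feynman–Kac samplers (Skreta et al., 2025) follow the densities $h_t/\int h_t$. When some exponents are negative, the integral can be infinite. Lee et al. (2026a) named this *Marginal Path Collapse*.

Their main theorem, the Path Existence Criterion (PEC), concerns Gaussian priors and compactly supported targets. If expert $i$ acts on the coordinates $I_i$ with noise level $\alpha^{(i)}_t$, set
$$C_k(t)=\sum_{i:\,k\in I_i}\frac{\gamma_i(t)}{(\alpha^{(i)}_t)^2},\qquad C(t)=\min_k C_k(t).$$
Then $h_t$ is integrable if $C(t)>0$ and is not integrable if $C(t)<0$.

**The boundary gap.** A continuous schedule that goes from $C>0$ to $C<0$ must pass through $C=0$. A contrastive ratio of two experts with a common schedule has $C=0$ at all times. Lee et al. show by a one-dimensional example that both outcomes occur there, so the answer depends on the data. We determine how.

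**1. A complete criterion (Theorem 2.2).** For polyhedral targets, normalizability is equivalent to finitely many lexicographic inequalities of length $d+2$ in the exponents. No case is left undecided. This is our main result.

**2. Optimal length (Theorem 2.3).** In every dimension there are experts for which inequalities of length $d+1$ do not suffice, even if infinitely many are allowed.

**3. All compactly supported targets (Theorem 2.1).** A second coefficient, computed from support functions, decides the boundary case unless its minimum is also zero. In that event we show that both outcomes occur with the same supports, apart from one degenerate situation.

**4. Other targets and priors (Theorem 2.5).** A sign criterion holds without compact support and without Gaussian priors. For Gaussian mixtures it replaces the two non-matching coefficients of Lee et al. by one.

*Table 1. Cases left undecided.*

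| Setting | Lee et al. (2026a) | This paper |
|---|---|---|
| Polyhedral targets | $C=0$ | None |
| Compactly supported densities | $C=0$ | Only those not determined by the supports |
| Gaussian mixtures | An open set of parameters | The zero set of one coefficient |
| Other priors and targets with tail rates | Not treated | The zero set of one coefficient |

## 2 Method

**Step 1.** Form the matrix $A$ that governs the quadratic part of $-\log h_t$. It decides normalizability unless it is positive semidefinite and singular.

**Step 2.** In that case, evaluate the linear growth rate $D$ on $\ker A$. It decides normalizability unless its minimum on the unit sphere is zero.

**Step 3.** In that case, pass to logarithmic coordinates along the directions where $D$ vanishes, and repeat. For polyhedral targets this ends after at most $\dim\ker A$ repetitions.

### 2.1 Preliminaries: Ratios of Noised Experts

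Path existence is a condition at each time separately, so we fix $t<1$ and drop it from the notation. Expert $i\in\{1,\dots,n\}$ is the density $q_i$ of the interpolant $\alpha_iX_0+\beta_iX_1$ on $\mathbb R^{d_i}$ (Albergo et al., 2025). Here $\alpha_i>0$, $\beta_i\ge0$, and $X_1\sim\mu_i$ is independent of $X_0$. Until Section 2.5, $X_0$ is standard Gaussian and the target $\mu_i$ has compact support.

For linear maps $\pi_i:\mathbb R^d\to\mathbb R^{d_i}$ and $\gamma\in\mathbb R^n$, let
$$h_\gamma(x)=\prod_{i=1}^n q_i(\pi_ix)^{\gamma_i}.$$
Lee et al. take the $\pi_i$ to be coordinate projections.

Let $K_i$ be the convex hull of the support of $\mu_i$, and let $\sigma_i(y)=\max_{z\in K_i}\langle y,z\rangle$. With $\theta_i=\beta_i/\alpha_i^2$, define
$$A=\sum_i\frac{\gamma_i}{\alpha_i^2}\,\pi_i^\top\pi_i,\qquad D(x)=-\sum_i\gamma_i\theta_i\,\sigma_i(\pi_ix),$$
$$\Lambda_i(x)=\log\int e^{\theta_i\langle\pi_ix,z\rangle}\mu_i(dz),\qquad V=-\sum_i\gamma_i\Lambda_i .$$
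For coordinate projections, $A=\operatorname{diag}(C_1,\dots,C_d)$.

We write $\lambda(r)=\log(1+|r|)$. Constants in $O(\cdot)$ and $\asymp$ may depend on the time, the experts and $\gamma$, but not on the space variable.

Expand the square in the Gaussian kernel. The factor $e^{-\beta_i^2|z|^2/2\alpha_i^2}$ lies between two positive constants on $K_i$, so
$$-\log h_\gamma(x)=\tfrac12x^\top Ax+V(x)+O(1).\tag{1}$$

### 2.2 Collapse on the Boundary

Let $\mu_1$ be uniform on the diamond $|z_1|+|z_2|\le1$ and $\mu_2$ uniform on the square $[-1,1]^2$. Give them a common schedule with $\beta>0$, and take $h=(q_1/q_2)^\omega$ with $\omega>0$. Then $A=0$, so the PEC gives no answer.

**What decides this example.** The linear rate is $D(x)=\omega\theta\min(|x_1|,|x_2|)$, so $h$ decays exponentially away from the axes. An axis direction exposes a vertex of the diamond and an edge of the square. This makes $h$ decay like $|x|^{-\omega}$ along the axes, and $h$ is normalizable exactly when $\omega>1$. Section 3 verifies this. A complete criterion must therefore account for how the supports touch.

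### 2.3 A Criterion for All Compactly Supported Targets

**Theorem 2.1 (Support criterion).** Let $N=\ker A$.

(a) $h_\gamma$ is integrable if and only if $A\succeq0$ and $\int_Ne^{-V}<\infty$. The second condition is void when $N=\{0\}$.

Now suppose $A\succeq0$ and $N\ne\{0\}$, and put $D_*=\min\{D(u):u\in N,\ |u|=1\}$.

(b) $h_\gamma$ is integrable if $D_*>0$ and is not integrable if $D_*<0$.

(c) Suppose $D_*=0$, all $\beta_i>0$, and all $\mu_i$ have densities. If $\bigcap_{\gamma_i>0}\ker\pi_i\neq\{0\}$, then $h_\gamma$ is not integrable. Otherwise, both integrability and collapse can be obtained by replacing the $\mu_i$ with equivalent measures, which have the same supports.

The proof is in Appendix A. By (c), further progress requires information on how mass is distributed within the supports.

### 2.4 A Complete Criterion for Polyhedral Targets

A *Dirichlet simplex* is the law of $\sum_{k=0}^rW_kv_k$. Here $r\ge0$, the points $v_k$ are arbitrary, and $W$ has a Dirichlet distribution with parameters $\kappa_0,\dots,\kappa_r>0$. A probability measure $\mu$ is **polyhedral** if $c\nu\le\mu\le c'\nu$ for some $c,c'>0$ and some finite sum $\nu$ of Dirichlet simplices.

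This class contains:

- all finitely supported measures;
- all densities bounded above and below on a finite union of polytopes, convex or not;
- Beta and Dirichlet densities, which may vanish or blow up at the boundary.

It is closed under finite mixtures and linear images, so pieces of different dimensions can be combined.

A vector is *lexicographically positive* if it is nonzero and its first nonzero entry is positive. A **test of length $L$** is an affine map $T:\mathbb R^n\to\mathbb R^L$. We say that $\gamma$ *passes* $T$ if $T(\gamma)$ is lexicographically positive. Appending zeros lengthens a test without changing its outcome.

**Theorem 2.2 (Complete path existence criterion).** Let all targets be polyhedral.

(a) For each subspace $N\subseteq\mathbb R^d$ there is a finite set $\mathcal T_N$ of tests of length $\dim N+1$, empty if $N=\{0\}$, such that for every $\gamma\in\mathbb R^n$,
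$$h_\gamma\in L^1(\mathbb R^d)\iff A\succeq0\ \text{ and }\ \gamma\text{ passes every test in }\mathcal T_{\ker A}.$$

(b) If the $\pi_i$ are coordinate projections, there is a single finite set $\mathcal T$ of tests of length $d+2$ such that for every $\gamma\in\mathbb R^n$,
$$h_\gamma\in L^1(\mathbb R^d)\iff\gamma\text{ passes every test in }\mathcal T .$$

Appendix B constructs the tests by a finite recursion. Its inputs are the maps $\pi_i$, the schedule values, and the points and parameters of the Dirichlet simplices. Applying the theorem at each time characterizes path existence on $[0,t_{\rm end}]$ for every $t_{\rm end}<1$.

The example of Section 2.2 might suggest that three entries are enough: a Gaussian rate, an exponential rate and a power. This fails as soon as $d\ge2$.

**Theorem 2.3 (The length $d+2$ is optimal).** For every $d\ge1$ there are $7d-3$ experts with a common schedule and the following properties. Each acts on one or two coordinates and has a polyhedral target with a bounded, piecewise polynomial density. At any time with $\alpha,\beta>0$, there is an affine map $\xi=(c,a,b_1,\dots,b_d)\mapsto\gamma(\xi)$ such that $h_{\gamma(\xi)}$ is integrable if and only if
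$$\int^\infty\frac{e^{-cr^2-ar}\,dr}{r^{1+b_1}(\log r)^{1+b_2}\cdots(\log^{\circ(d-1)}r)^{1+b_d}}<\infty .\tag{2}$$
Consequently, no collection of tests of length $d+1$ characterizes integrability for these experts.

Here $\log^{\circ k}$ is the $k$-fold iterated logarithm. The proof is in Appendix C.

For three common kinds of target, the criterion has a closed form. Define an *order* $o_i(y)$ as follows, where "comparable" means up to constant factors.

| Target $\mu_i$ | Order $o_i(y)$ |
|---|---|
| Finitely supported | $0$ |
| Comparable to the uniform law on a convex polytope $K_i$ | Codimension in $K_i$ of the face maximizing $\langle y,\cdot\rangle$ |
| Comparable to the uniform law on a finite union of full-dimensional axis-parallel boxes | Number of nonzero coordinates of $y$ |

**Proposition 2.4 (Closed form).** Let each target be of one of these kinds, with all $\beta_i>0$ and $A\succeq0$. Divide $\ker A$ into finitely many simplicial cones on which no form $u\mapsto\langle\pi_iu,v-v'\rangle$ changes sign. Here $v,v'$ range over the atoms, vertices or box corners of $\mu_i$. For a face $\tau$ of such a cone, let $u_\tau$ be the sum of its generators. Then $h_\gamma$ is integrable if and only if
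$$\Big(D(u_\tau),\ \sum_i\gamma_i\,o_i(\pi_iu_\tau)-\dim\tau\Big)$$
is lexicographically positive for every nonzero face $\tau$.

The proof is in Appendix B.4.

### 2.5 Unbounded Targets and Non-Gaussian Priors

Fix $\eta>0$. Suppose that prior $i$ has a density $\rho_i$ with $\log\rho_i$ locally bounded and
$$-\log\rho_i(y)=\varphi_i(y)+o(|y|^\eta).$$
We require $\varphi_i$ to be continuous, positively homogeneous of degree $\eta$, and positive away from $0$. Suppose also that target $i$ has a *tail rate* $\chi_i:\mathbb R^{d_i}\to[0,\infty]$. This means that for every $z$,
$$\chi_i(z)=\lim_{\epsilon\downarrow0}\liminf_{r\to\infty}\frac{-\log\mu_i(B(rz,r\epsilon))}{r^\eta}=\lim_{\epsilon\downarrow0}\limsup_{r\to\infty}\frac{-\log\mu_i(B(rz,r\epsilon))}{r^\eta}.$$

**Theorem 2.5 (Tail criterion).** Put
$$\Phi_i(y)=\inf_z\Big\{\varphi_i\Big(\frac{y-\beta_iz}{\alpha_i}\Big)+\chi_i(z)\Big\},\qquad\Phi_*=\min_{|u|=1}\sum_i\gamma_i\Phi_i(\pi_iu).$$
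Then $h_\gamma$ is integrable if $\Phi_*>0$ and is not integrable if $\Phi_*<0$.

The proof is in Appendix D. We record two cases.

**Compact targets.** Here $\chi_i=\infty$ away from $0$. For coordinate projections and priors proportional to $\exp(-\frac12\sum_k|y_k|^\eta)$, the deciding coefficient is $\min_k\sum_{i:k\in I_i}\gamma_i/\alpha_i^\eta$. The case $\eta=2$ is the PEC.

**Gaussian mixtures.** For a standard Gaussian prior and component covariances $\Sigma_{ij}\succ0$, we have $\chi_i(z)=\frac12\min_jz^\top\Sigma_{ij}^{-1}z$. Hence
$$\Phi_i(y)=\tfrac12\min_j\,y^\top(\alpha_i^2I+\beta_i^2\Sigma_{ij})^{-1}y .$$
Lee et al. (2026a, Appendix B.4) instead use extreme eigenvalues, with separate coefficients for existence and collapse. For $h=q^2/q$ with $q=\mathcal N(0,\operatorname{diag}(1,4))$, those coefficients are $-1/2$ and $7/4$. They decide neither this example nor nearby mixtures, whereas $\Phi_*>0$ for all of them.

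## 3 Examples

**Contrastive ratios.** Let $d\ge2$, let $\mu_1$ be uniform on the unit $\ell^1$ ball, and let $\mu_2$ be uniform on $[-1,1]^d$. Take $h=(q_1/q_2)^\omega$ with $\omega>0$ and a common schedule with $\beta>0$. Then $A=0$ and $D(u)=\omega\theta(|u|_1-|u|_\infty)$.

The faces with $D(u_\tau)=0$ are the coordinate half-axes, where the two orders are $d$ and $1$. By Proposition 2.4, $h$ is normalizable exactly when $\omega>1/(d-1)$.

**Uniform intervals.** The boundary example of Lee et al. has exponents $(1,1,-1)$ and targets uniform on $[-a,a]$, $[-a,a]$ and $[-b,b]$. When $C=0$, the vector in Proposition 2.4 is $\big(b\theta_3-a(\theta_1+\theta_2),\,0\big)$. So $h$ is normalizable exactly when $b\theta_3>a(\theta_1+\theta_2)$. This agrees with their tail computation.

**The checkerboard benchmark.** Lee et al. compose $p(x,y\mid x+y\ge0)\,p(x\mid x\ge0)/p(x)$ for a checkerboard on $[-4,4]^2$. One of their configurations uses $(\alpha,\beta)=(\cos\frac{\pi t}2,\sin\frac{\pi t}2)$ in the numerator and $(1-t,t)$ in the denominator.

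Here $C_2>0$, and $C_1$ changes from positive to negative exactly at $t=1/2$. At that time $\theta=(\sqrt2,\sqrt2,2)$, and all three supports reach $x=4$. Thus $D(1,0)=8-8\sqrt2<0$. Among times $t<1$, the composition is normalizable precisely on $[0,1/2)$.

## 4 Discussion

**Where the nested logarithms come from.** A nonconvex support can have two pieces whose Laplace transforms differ by a factor such as $e^y/x$. The dominant piece then changes along the curve $y=\log x$. A ratio of experts can concentrate mass near this curve, where a power of $y$ becomes a power of $\log x$. Each further coordinate permits one more such step.

**Scope.** Our results concern the normalizability of exact expert densities before the terminal time. They do not address score error, the variance of importance weights, or convergence as $t\to1$.

**Limitations.** The finite criterion requires polyhedral targets. For other compactly supported targets, the case $D_*=0$ is reduced only to the integral in Theorem 2.1(a). Theorem 2.5 leaves $\Phi_*=0$ open. We bound the length of the tests but not their number, and we make no claim of polynomial running time.

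## 5 Related Work

**Existence of steered paths.** The closest work is Lee et al. (2026a). We use their separation of a noised density into a Gaussian factor and a Laplace transform. The one-dimensional form of $D$ already appears in their boundary example. Soiffer et al. (2026) characterize normalizability for single centered Gaussians through the combined precision matrix. Later work on particle steering (Lee et al., 2026b) assumes a finite normalizer.

**Polyhedral convergence criteria.** For finitely supported targets, $\int_Ne^{-V}$ is an integral of Euler–Mellin type. The condition $D_*>0$ is then the Newton polytope condition of Nilsson & Passare (2013) and Berkesch et al. (2014); see also Borinsky (2023, Theorem 3). The second entry in Proposition 2.4 is power counting in the sense of Weinberg (1960). Our ordered cones follow the sector decompositions of Hepp (1966) and Kaneko & Ueda (2010). The additional difficulty here is that linear and logarithmic terms compete inside the same maximum, which Proposition B.2 resolves. Cluckers & Miller (2013) describe integrability for sums of products of subanalytic functions and their logarithms, a class without exponential growth.

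**Convexity and large deviations.** By Hölder's inequality, the normalizable exponents form a convex set. Every convex subset of $\mathbb R^n$ is described by lexicographic tests of length $n$, possibly infinitely many (Hammer, 1955). Theorem 2.2 gives finitely many, constructs them, and bounds their length independently of $n$. The proof of Theorem 2.5 is the standard Laplace–Varadhan argument (Dembo & Zeitouni, 1998).

## 6 Conclusion

For polyhedral targets, the existence of a steered path is decided at each time by finitely many lexicographic tests. The coefficients of Lee et al. supply the first entry of these tests, and exactly $d+1$ further entries are needed in the worst case.

## References

- Albergo, M., Boffi, N., Vanden-Eijnden, E. (2025). Stochastic interpolants: A unifying framework for flows and diffusions. *JMLR*.
- Berkesch, C., Forsgård, J., Passare, M. (2014). Euler–Mellin integrals and A-hypergeometric functions. *Michigan Math. J.* 63.
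- Borinsky, M. (2023). Tropical Monte Carlo quadrature for Feynman integrals. *Ann. Inst. Henri Poincaré D*. arXiv:2008.12310.
- Cluckers, R., Miller, D. J. (2013). Lebesgue classes and preparation of real constructible functions. *J. Funct. Anal.* arXiv:1209.3439.
- Dembo, A., Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer.
- Hammer, P. C. (1955). Maximal convex sets. *Duke Math. J.* 22.
- Hepp, K. (1966). Proof of the Bogoliubov–Parasiuk theorem on renormalization. *Comm. Math. Phys.* 2.
- Ho, J., Salimans, T. (2021). Classifier-free diffusion guidance. *NeurIPS Workshop on Deep Generative Models*.
- Kaneko, T., Ueda, T. (2010). A geometric method of sector decomposition. *Comput. Phys. Commun.* 181.
- Lee, Z., Hwang, M., et al. (2026a). On the collapse of generative paths: A criterion and correction for diffusion steering. *ICML*. arXiv:2512.10339.
- Lee, Z., Kim, J., et al. (2026b). Risk-calibrated proposal transport for finite-particle diffusion steering. arXiv:2610.04171.
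- Nilsson, L., Passare, M. (2013). Mellin transforms of multivariate rational functions. *J. Geom. Anal.* 23.
- Skreta, M., et al. (2025). Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. *ICML*.
- Soiffer, D., Squires, C., Guan, Y., Hartford, J., Ravikumar, P. (2026). Catastrophic compositional generation: Why vanilla diffusion models fail to extrapolate. arXiv:2606.23920.
- Weinberg, S. (1960). High-energy behavior in quantum field theory. *Phys. Rev.* 118.

# Appendix

## A Compactly Supported Targets

### A.1 Mathematical Preliminaries

Put $E_i(x)=\theta_i\sigma_i(\pi_ix)-\Lambda_i(x)$, so that
$$V=D+\sum_i\gamma_iE_i.\tag{3}$$

**Lemma A.1.**

(a) Each $\Lambda_i$ is Lipschitz, and $0\le E_i(x)=o(|x|)$.

(b) Let $f$ be Lipschitz on a Euclidean space or an orthant, with $e^{-f}$ integrable. Then $f(x)\to\infty$ as $|x|\to\infty$. On a Euclidean space, $e^{-f}$ is also integrable over every linear subspace.

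*Proof.* (a) The gradient of $\Lambda_i$ is an average of the bounded vectors $\theta_i\pi_i^\top z$, $z\in K_i$. Clearly $E_i\ge0$.

Cover the support of $\mu_i$ by finitely many $\epsilon$-balls centered in it. Each has mass at least some $c_\epsilon>0$, and one contains a maximizer of $\langle\pi_ix,\cdot\rangle$. Thus $E_i(x)\le2\epsilon\theta_i|\pi_ix|-\log c_\epsilon$.

(b) The value $e^{-f(x)}$ is comparable to the integral of $e^{-f}$ over the unit cube with lowest corner $x$, which tends to zero. Likewise, the integral over a subspace is comparable to the integral over its unit neighborhood. ∎

### A.2 Proof of Theorem 2.1

**(a)** If $u^\top Au<0$, then (1) and Lemma A.1(a) show that $h_\gamma\to\infty$ in an open cone around $u$.

If $A\succeq0$, write $x=u+w$ with $u\in N$ and $w\perp N$. The matrix $A$ is positive definite on $N^\perp$, and $|V(u+w)-V(u)|\le L|w|$ for a constant $L$. Hence $\int_{N^\perp}h_\gamma(u+w)\,dw\asymp e^{-V(u)}$.

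**(b)** By (3) and Lemma A.1(a), $V(u)=D(u)+o(|u|)$. If $D_*>0$, then $e^{-V}$ decays exponentially on $N$. If $D_*<0$, then $V\to-\infty$ along a ray of $N$, and Lemma A.1(b) gives divergence.

**(c)** Suppose first that some $u\ne0$ has $\pi_iu=0$ whenever $\gamma_i>0$. Then $u^\top Au\ge0$ forces $\pi_iu=0$ whenever $\gamma_i<0$ as well. So $h_\gamma$ is positive and invariant under translation along $u$, and it is not integrable.

Otherwise there is $c>0$ such that each $x$ satisfies $|\pi_ix|\ge c|x|$ for some $i$ with $\gamma_i>0$. We modify only the targets with $\gamma_i>0$, and mark the modified quantities with primes. Neither $A$ nor $D$ changes.

*Collapse.* Choose a unit vector $u\in N$ with $D(u)=0$. The sets $B_k=\{z:\langle\pi_iu,z\rangle\ge\sigma_i(\pi_iu)-2^{-k}\}$ have positive $\mu_i$-mass. Take
$$\mu_i'\propto\mu_i+\sum_{k\ge1}k^{-2}\mu_i(\,\cdot\mid B_k).$$
For $2^{k-1}\le r\le2^k$, the $k$th term gives $E_i'(ru)\le2\log k+O(1)$. The terms of (3) with $\gamma_i<0$ are nonpositive, so $V'(ru)\le O(\log\log r)$. Thus $e^{-V'}$ is not integrable on $\mathbb Ru$. By Lemma A.1(b), it is not integrable on $N$.

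*Existence.* The function
$$\zeta(r)=\sqrt r+\sum_{\gamma_i<0}|\gamma_i|\max_{|x|\le r}E_i(x)$$
is $o(r)$. Hence, for $\gamma_i>0$ and $\delta>0$,
$$\omega_i(\delta)=\sup_{r\ge0}\{\zeta(r)/\gamma_i-c\theta_i\delta r\}$$
is finite and nonnegative.

Let $\delta_i(z)$ be the distance from $z$ to $\partial K_i$. It is positive $\mu_i$-almost everywhere, because $\partial K_i$ is Lebesgue null. Take $\mu_i'(dz)\propto e^{-\omega_i(\delta_i(z))}\mu_i(dz)$.

For $z\in K_i$ we have $\langle y,z\rangle\le\sigma_i(y)-\delta_i(z)|y|$. So whenever $|\pi_ix|\ge c|x|$,
$$e^{-E_i'(x)}\le C\int e^{-c\theta_i\delta_i(z)|x|-\omega_i(\delta_i(z))}\mu_i(dz)\le Ce^{-\zeta(|x|)/\gamma_i}.$$
Now (3) gives $V'(u)\ge\sqrt{|u|}-O(1)$ on $N$, and (a) gives integrability. ∎

## B Polyhedral Targets

### B.1 The Laplace Transform of a Dirichlet Simplex

**Lemma B.1.** Let $\nu$ be a Dirichlet simplex, and put $\sigma(y)=\max_k\langle y,v_k\rangle$. Then
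$$\log\int e^{\langle y,z\rangle}\nu(dz)=\sigma(y)-\sum_{k=0}^r\kappa_k\,\lambda\big(\sigma(y)-\langle y,v_k\rangle\big)+O(1).$$

*Proof.* The case $r=0$ is trivial. Put $\delta_k=\sigma(y)-\langle y,v_k\rangle$, and label the points so that $\delta_0=0$. We must show that
$$\mathbb E\,e^{-\sum_k\delta_kW_k}\asymp\prod_k(1+\delta_k)^{-\kappa_k}.$$
The density of $W$ on the simplex is proportional to $\prod_kw_k^{\kappa_k-1}$.

For the lower bound, restrict to $w_k\le1/(2r(1+\delta_k))$ for all $k\ge1$. On this set $w_0\in[1/2,1]$ and $\sum_k\delta_kw_k\le1/2$. Integrating in $w_1,\dots,w_r$ gives the bound.

For the upper bound, cover the simplex by the sets $\{w_j\ge1/(r+1)\}$. On the $j$th set, $w_j^{\kappa_j-1}e^{-\delta_jw_j}\le C(1+\delta_j)^{-\kappa_j}$. Use the other coordinates as integration variables. Each contributes at most $\int_0^1w^{\kappa_k-1}e^{-\delta_kw}dw\le C(1+\delta_k)^{-\kappa_k}$. ∎

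### B.2 Eliminating Logarithms

Call a function *tropical* if it is a difference of two minima of finitely many linear forms. Tropical functions are Lipschitz. They are closed under linear combinations, minima and maxima, and hence under composition.

A *family of complexity $p$* on a full-dimensional polyhedral cone $P\subseteq\mathbb R^m$ has the form
$$f_\gamma=f_0+\sum_{i=1}^n\gamma_if_i,\qquad f_i(x)=F_i\big(x,\lambda(\ell_1(x)),\dots,\lambda(\ell_p(x))\big).$$
Here the $F_i$ are tropical and the $\ell_k$ are linear forms, possibly zero.

**Proposition B.2.** For every family of complexity $p$, there is a finite set of tests of length $p+1$ such that $\int_Pe^{-f_\gamma}<\infty$ if and only if $\gamma$ passes all of them.

*Proof.* We use induction on $p$, for all $m$ at once.

**Step 1. Normal form.** Write each linear form in each $F_i(x,s)$ as $a\cdot x+b\cdot s$. Cut $P$ along the coordinate hyperplanes, the kernels of the $\ell_k$, and the hyperplanes where two of the forms $a\cdot x$ agree. Then triangulate. Since tests from different cones can be pooled, it suffices to treat one simplicial cone. We identify it with $\mathbb R^m_+$, with coordinates $y$.

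In each minimum, one of the forms $a\cdot y$ is now smallest throughout the cone. Extracting it gives
$$F_i(y,s)=a^{(i)}\cdot y+G_i(y,s).$$
Here $G_i$ is a difference of two expressions $\min_\nu(c_\nu\cdot y+b_\nu\cdot s)$. In each expression, all $c_\nu$ have nonnegative entries and at least one $c_\nu$ is zero. Consequently $|G_i(y,s)|\le C|s|_\infty$.

There is also $M_0\ge1$ such that, for every $i$ and every index set $J$,
$$\min_{l\in J}y_l\ge M_0|s|_\infty\quad\Longrightarrow\quad G_i(y,s)=G_i^J(y_{J^c},s).\tag{4}$$
The function $G_i^J$ is obtained by deleting the terms that involve a coordinate in $J$. For large $M_0$, each deleted term is at least as large as a term with $c_\nu=0$, which proves (4).

Let $S_k$ be the set of coordinates that occur in $\ell_k$, and let $U=\bigcup_kS_k$. Since $\ell_k$ does not change sign, $|\ell_k(y)|\asymp\max_{l\in S_k}y_l$, with $\max\emptyset=0$. We may therefore replace $\lambda(\ell_k(y))$ by $s_k(y)=\lambda(\max_{l\in S_k}y_l)$, at the cost of a bounded error. Thus we can assume
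$$f_\gamma(y)=a(\gamma)\cdot y+G_\gamma(y,s(y)),$$
where $a(\gamma)$ and $G_\gamma$ are affine in $\gamma$. This function is Lipschitz.

Fix $M\ge3$ with $M\ge2M_0\log(3M)$. This constant does not depend on $\gamma$.

**Step 2. Tests on the rays.** On the $l$th coordinate ray, $f_\gamma=a_l(\gamma)y_l+O(\lambda(y_l))$, and the error vanishes if $l\notin U$. By Lemma A.1(b), convergence requires
$$a_l(\gamma)\ge0\quad(l\in U),\qquad a_l(\gamma)>0\quad(l\notin U).\tag{5}$$
These are the tests $(a_l,1)$ and $(a_l)$. The first kind occurs only when $p\ge1$.

Assume (5), and put $Z=\{l:a_l(\gamma)=0\}\subseteq U$. If $Z$ is empty, then $f_\gamma$ grows linearly and the integral converges. This settles $p=0$. From now on, let $Z\neq\emptyset$.

**Step 3. Localization.** For a nonempty ordered list $J=(l_1,\dots,l_j)$ of distinct elements of $U$, set
$$W_J=\big\{y\in\mathbb R^m_+:\ y_{l_1}\ge e,\ \ y_{l_1}\ge\dots\ge y_{l_j}\ge M\log y_{l_1}\ge\max_{l\notin J}y_l\big\}.$$
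We claim that convergence on every $W_J$ with $J\subseteq Z$ implies convergence on $\mathbb R_+^m$.

Put $\varrho=\max(e,\max_{l\in Z}y_l)$ and $\vartheta=M\log\varrho$. Let $H=\{l\notin Z:y_l>\vartheta\}$. Obtain $y'$ from $y$ by lowering the coordinates in $H$ to $\vartheta$.

We have $\lambda(\varrho)\le2\log\varrho$ and $\vartheta\ge M$, and $r/\lambda(r)$ is increasing. The choice of $M$ therefore gives
$$M_0|s(y')|_\infty\le M_0\max(\lambda(\varrho),\lambda(\vartheta))\le\vartheta.$$
By (4), $G_\gamma(y,s(y'))=G_\gamma(y',s(y'))$. Also $|s(y)-s(y')|_\infty\le\lambda(|y-y'|_1)$. Since $a_l(\gamma)>0$ outside $Z$, there is $\epsilon>0$ with
$$f_\gamma(y)\ge f_\gamma(y')+2\epsilon|y-y'|_1-C\lambda(|y-y'|_1)\ge f_\gamma(y')+\epsilon|y-y'|_1-C'.$$

Fix $H$ and the coordinates outside $H$, which also fixes $\vartheta$. The integral of $e^{-f_\gamma}$ over $y_H\in(\vartheta,\infty)^H$ is then at most a constant times $e^{-f_\gamma(y')}$. By the Lipschitz property, this is at most a constant times the integral over $y_H\in[\vartheta-1,\vartheta]^H$.

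Summing over $H$, the whole integral is at most a constant times the integral over $\{y:y_l\le\vartheta\text{ for all }l\notin Z\}$. Apart from a bounded part, this set is covered by the $W_J$ with $J\subseteq Z$. Indeed, for large $\varrho$, list the indices $l\in Z$ with $y_l\ge\vartheta$ in decreasing order of $y_l$. This proves the claim.

**Step 4. Reducing the complexity.** For each list $J$ we construct a family $g^J_\gamma$ of complexity $p-1$ on a cone $Q_J$. The construction does not depend on $\gamma$. Whenever $a_l(\gamma)=0$ for all $l\in J$, it will satisfy
$$\int_{\mathbb R^m_+}e^{-f_\gamma}<\infty\ \Longrightarrow\ \int_{Q_J}e^{-g^J_\gamma}<\infty\ \Longrightarrow\ \int_{W_J}e^{-f_\gamma}<\infty.\tag{6}$$

Relabel so that $J=(1,\dots,j)$, and write $z=(y_{j+1},\dots,y_m)$. Call $k$ *absorbed* if $S_k$ meets $J$, and in that case put $l(k)=\min(S_k\cap J)$. Since $1\in U$, some $k$ has $l(k)=1$. A form $\ell_k$ that is not absorbed depends only on $z$. For $w\in\mathbb R^j$, define
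$$R_\gamma(w,z)=a(\gamma)\cdot(0,z)+G^J_\gamma(z,\tilde s),\qquad \tilde s_k=\begin{cases}w_{l(k)}&\text{if }k\text{ is absorbed},\\ \lambda(\ell_k(z))&\text{otherwise.}\end{cases}$$
Consider the points satisfying
$$y_1\ge\dots\ge y_j\ge\max(1,M_0|s(y)|_\infty),\qquad|z|_\infty\le4y_j.\tag{7}$$
They include all of $W_J$. At such points, $s_k(y)=\log y_{l(k)}+O(1)$ for absorbed $k$. So if $a_l(\gamma)=0$ on $J$, then (4) gives
$$f_\gamma(y)=R_\gamma(\log y_1,\dots,\log y_j,z)+O(1).\tag{8}$$

*Case 1: $l(k)=1$ for every absorbed $k$.* Then $R_\gamma$ depends only on $w_1$ and $z$. For large $y_1$, integrating out $y_2,\dots,y_j$ over $W_J$ gives the factor
$$\frac{(y_1-M\log y_1)^{j-1}}{(j-1)!}\asymp y_1^{j-1}.$$
After the substitution $v=\log y_1$, we obtain (6) with
$$Q_J=\{(v,z):v\ge0,\ 0\le z_l\le Mv\},\qquad g^J_\gamma=R_\gamma(v,z)-jv.$$
At least one form was absorbed, so at most $p-1$ logarithms remain.

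*Case 2: some absorbed $k$ has $l(k)\ge2$.* Then at least two forms are absorbed. Take
$$Q_J=\{(v,z):v_1\ge\dots\ge v_j\ge0,\ 0\le z_l\le2Mv_1\}.$$
Map $Q_J$ into $\mathbb R^m_+$ by keeping $z$ and setting
$$y_l=\tfrac M2(1+v_1)e^{v_l}\qquad(l\le j).$$
This map is injective. Its Jacobian matrix is triangular, with determinant $(1+\frac1{1+v_1})\,y_1\cdots y_j\asymp y_1\cdots y_j$.

The image satisfies (7). Indeed, $z_l\le2Mv_1\le4y_j$, and all coordinates are at most $2Me^{2v_1}$. Hence
$$M_0|s(y)|_\infty\le M_0(\log(3M)+2v_1)\le\tfrac M2(1+v_1)\le y_j.$$

The image also contains every point of $W_J$ with $y_1$ large. To see this, solve $y_1=\frac M2(1+v_1)e^{v_1}$. Then $v_1\sim\log y_1$, so
$$\tfrac M2(1+v_1)\le M\log y_1\le2Mv_1$$
for large $y_1$. The first inequality gives $v_j\ge0$, and the second gives $z_l\le2Mv_1$.

By (8), we obtain (6) with
$$g^J_\gamma=R_\gamma(w,z)-\sum_{l\le j}w_l,\qquad w_l=v_l+\lambda(v_1).$$
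At least two logarithms have been removed, and only $\lambda(v_1)$ has been added. So at most $p-1$ remain.

**Step 5. The tests.** By induction, convergence on $Q_J$ is characterized by a finite set $\mathcal T^J$ of tests of length $p$. Take the tests (5), together with
$$\Big(\sum_{l\in J}a_l(\gamma),\ T(\gamma)\Big)\qquad\text{for all lists }J\text{ and all }T\in\mathcal T^J.$$
Given (5), such a test passes automatically unless $J\subseteq Z$, and in that case it reduces to $T$. By Steps 2 and 3 and (6), all the tests pass exactly when the integral converges. ∎

### B.3 Proof of Theorem 2.2

**(a)** Let $m=\dim N\ge1$. The logarithm of a finite sum equals the largest logarithm up to $O(1)$. So $\Lambda_i(x)$ is, up to $O(1)$, a maximum of finitely many expressions from Lemma B.1, evaluated at $\theta_i\pi_ix$.

Divide $N$ into simplicial cones on which no form $\langle\pi_ix,v-v'\rangle$ changes sign, where $v,v'$ are points defining $\mu_i$. Fix one cone, with coordinates $y\in\mathbb R^m_+$. Each function $\sigma$ of Lemma B.1 is linear there, and each argument of $\lambda$ is a nonnegative combination $\sum_lc_ly_l$. Moreover,
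$$\lambda\Big(\sum_lc_ly_l\Big)=\max_{l:\,c_l>0}\lambda(y_l)+O(1).$$
Thus $V$ agrees up to $O(1)$ with a family of complexity $m$.

Apply Proposition B.2 on each cone. This gives a finite set $\mathcal T_N$ of tests of length $m+1$ that characterizes $\int_Ne^{-V}<\infty$ for every $\gamma$. Theorem 2.1(a) completes the proof.

**(b)** Each $C_k$ is linear in $\gamma$. Take the tests $(C_k,1)$, which express $A\succeq0$. Add the tests
$$\Big(\sum_{k\in S}C_k,\ T\Big),\qquad\emptyset\ne S\subseteq\{1,\dots,d\},\quad T\in\mathcal T_{\mathbb R^S}.$$
All have length at most $d+2$. Given $A\succeq0$, they pass exactly when $e^{-V}$ is integrable on every coordinate subspace of $\ker A$. By Lemma A.1(b), this is equivalent to integrability on $\ker A$. ∎

### B.4 Proof of Proposition 2.4

Fix a cone and an ordering $u_1,\dots,u_m$ of its generators. Consider the chamber of points $u=\sum_ly_lu_l$ with $y_1\ge\dots\ge y_m\ge y_{m+1}=0$. Put
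$$\bar u_l=u_1+\dots+u_l,\qquad r_l=\lambda(y_l)-\lambda(y_{l+1})\ge0.$$
A linear form $\ell$ that does not change sign on the cone is comparable in absolute value to the first $y_l$ occurring in it. Hence
$$\lambda(\ell(u))=\sum_{l:\ \ell(\bar u_l)\ne0}r_l+O(1).\tag{9}$$
We claim that
$$E_i(u)=\sum_lo_i(\pi_i\bar u_l)\,r_l+O(1).\tag{10}$$

For a finitely supported target, $E_i=O(1)$. For a union of boxes, Lemma B.1 applied in each coordinate gives $E_i(u)=\sum_k\lambda((\pi_iu)_k)+O(1)$, and (9) gives (10).

For a convex polytope, $\mu_i$ is comparable to the sum of the uniform laws on all simplices $\Delta$ of dimension $\dim K_i$ spanned by its vertices. For each vertex $v$, the function $\delta_v=\theta_i(\sigma_i(\pi_iu)-\langle\pi_iu,v\rangle)$ is linear and nonnegative on the cone. Write $v\in\Delta$ for the vertices of $\Delta$, and put $\delta_\Delta=\min_{v\in\Delta}\delta_v$. Lemma B.1 gives
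$$E_i(u)=\min_\Delta\Big[\delta_\Delta+\sum_{v\in\Delta}\lambda(\delta_v-\delta_\Delta)\Big]+O(1).$$
Let $F_l$ be the face of $K_i$ maximizing $\langle\pi_i\bar u_l,\cdot\rangle$, so that $F_1\supseteq\dots\supseteq F_m$. Since $\lambda$ is subadditive and grows more slowly than linearly, each bracket is at least
$$\sum_{v\in\Delta}\lambda(\delta_v)-O(1)=\sum_lr_l\,\#\{v\in\Delta:v\notin F_l\}-O(1).$$
By affine independence, each count is at least $\dim K_i-\dim F_l$.

Now extend an affine basis of vertices successively from $F_m$ through $F_{m-1},\dots,F_1$ to $K_i$. The resulting simplex attains all these counts and has $\delta_\Delta=0$. This proves (10).

If some generator has $D<0$, then its test fails, and Theorem 2.1(b) gives collapse. So assume that all generators have $D\ge0$. Put $k_l=\sum_i\gamma_io_i(\pi_i\bar u_l)$. Since $1+y_l=e^{r_l+\dots+r_m}$, the integral of $e^{-V}$ over the chamber is comparable to
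$$\int_{\mathbb R^m_+}\exp\Big(-\sum_lD(u_l)y_l-\sum_l(k_l-l)r_l\Big)dr.$$
Let $j$ be the largest index with $D(\bar u_j)=0$, or $j=0$ if there is none. The first sum depends only on $r_{j+1},\dots,r_m$. If $j<m$, it is at least $c\,(e^{r_{j+1}+\dots+r_m}-1)$ with $c>0$.

The integral therefore converges exactly when $k_l>l$ for all $l\le j$. Every nonzero face is spanned by $u_1,\dots,u_l$ for some ordering and some $l$, so the proposition follows. ∎

## C Optimality of the Length: Proof of Theorem 2.3

After rescaling $x$, we may assume $\theta=1$. Then $\log q_i(\pi_ix)=-c_0|\pi_ix|^2+\Lambda_i(x)+O(1)$ for a common $c_0>0$. Let $\mathcal S$ be the linear span of these log-densities and the bounded functions. Write $x^\pm=\max(\pm x,0)$.

**Step 1. Experts on one coordinate.** On each coordinate, use the uniform laws on $[0,1]$, $[0,2]$ and $[-1,1]$, and the Beta$(2,2)$ law. By Lemma B.1, their functions $\Lambda$ are, up to $O(1)$,
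$$x^+-\lambda(x),\qquad2x^+-\lambda(x),\qquad|x|-\lambda(x),\qquad x^+-2\lambda(x).$$
Taking differences shows that $\mathcal S$ contains $x_k^+$, $x_k^-$ and $\lambda(x_k)$. It then also contains $x_k^2$.

**Step 2. Experts on two coordinates.** On each pair $(x_k,x_{k+1})$, use the uniform laws on $\Delta_1$, $\Delta_2$ and $\Delta_1\cup\Delta_2$, where
$$\Delta_1=\operatorname{conv}\{(0,0),(0,-1),(-1,0)\},\qquad\Delta_2=\operatorname{conv}\{(0,1),(-1,1),(-1,0)\}.$$
The third law is the average of the first two. Hence
$$2\log q_{\Delta_1\cup\Delta_2}-\log q_{\Delta_1}-\log q_{\Delta_2}=\Psi+O(1),\qquad\Psi=|\Lambda_{\Delta_2}-\Lambda_{\Delta_1}|.$$
So the Lipschitz function $\Psi(x_k,x_{k+1})$ belongs to $\mathcal S$.

For $x,y\ge0$, Lemma B.1 gives
$$\Lambda_{\Delta_1}=-\lambda(x)-\lambda(y)+O(1),\qquad \Lambda_{\Delta_2}=y-\lambda(x)-\lambda(x+y)+O(1).$$
Thus $\Psi=|\psi|+O(1)$ on this quadrant, where $\psi(x,y)=y+\lambda(y)-\lambda(x+y)$.

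We have $\psi(x,0)=-\lambda(x)$ and $1\le\partial_y\psi\le2$. So $\psi(x,\cdot)$ has a zero $y_*\in[\lambda(x)/2,\lambda(x)]$, and
$$|y-y_*|\le|\psi(x,y)|\le2|y-y_*|.$$
Suppose that $\phi>0$ satisfies $|\log\phi(y)-\log\phi(y')|\le C|\lambda(y)-\lambda(y')|$ on $[0,\infty)$. Then $\phi(y)/\phi(y_*)$ lies between $(1+|y-y_*|)^{-C}$ and $(1+|y-y_*|)^{C}$, and $\phi(y_*)\asymp\phi(\lambda(x))$. Therefore
$$\int_0^\infty e^{-\Psi(x,y)}\phi(y)\,dy\asymp\phi(\lambda(x))\qquad(x\ge0).\tag{11}$$

**Step 3. The composition.** Let $L$ be an $\ell^1$-Lipschitz constant of $\sum_{k<d}\Psi(x_k,x_{k+1})$. Define
$$f_\xi(x)=cx_1^2+ax_1^++\sum_{k=1}^d(1+b_k)\lambda(x_k)+\sum_{k<d}\Psi(x_k,x_{k+1})+(L+1)\sum_{k=1}^dx_k^-.$$
By Steps 1 and 2, there is an affine map $\gamma(\xi)$ with $-\log h_{\gamma(\xi)}=f_\xi+O(1)$.

On $\mathbb R^d_+$, integrate successively in $x_d,\dots,x_2$ using (11). At each stage, $\phi$ is a product of powers of the functions $1+\lambda^{\circ k}(y)$, $k\ge0$. It satisfies the hypothesis of (11) because $\lambda$ is 1-Lipschitz. We obtain
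$$\int_{\mathbb R^d_+}e^{-f_\xi}\asymp\int_0^\infty e^{-cr^2-ar}\prod_{k=1}^d\big(1+\lambda^{\circ(k-1)}(r)\big)^{-1-b_k}dr.$$
This converges exactly when (2) does. By Bertrand's classical test, that happens exactly when $\xi$ is lexicographically positive.

It remains to show that convergence on $\mathbb R^d_+$ implies convergence on $\mathbb R^d$. In that case $c\ge0$, so
$$f_\xi(x)\ge f_\xi(x^+)+\tfrac12|x^-|_1-O(1).$$
Integrating out the negative coordinates bounds the integral over each other orthant by a constant times the integral over a face of $\mathbb R^d_+$. Moving the vanishing coordinates of that face within $[0,1]$ changes $f_\xi$ by $O(1)$. So each face integral is at most a constant times the integral over $\mathbb R^d_+$.

**Step 4. Shorter tests fail.** Suppose that a collection of tests of length $d+1$ characterizes integrability. Since $\xi=0$ gives collapse, some test $T$ fails at $\gamma(0)$.

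The linear part of $T\circ\gamma:\mathbb R^{d+2}\to\mathbb R^{d+1}$ annihilates some $\xi\ne0$. So $T$ fails at both $\gamma(\xi)$ and $\gamma(-\xi)$. One of $\pm\xi$ is lexicographically positive and gives an integrable product, which is a contradiction. ∎

## D Unbounded Targets and Non-Gaussian Priors: Proof of Theorem 2.5

Fix one expert and drop its index. Up to a constant factor, $q(y)=\mathbb E\,\rho((y-\beta X_1)/\alpha)$. For each $\epsilon\in(0,1)$, the assumptions on the prior give
$$(1-\epsilon)\varphi-C_\epsilon\le-\log\rho\le(1+\epsilon)\varphi+C_\epsilon.\tag{12}$$
In particular, $\log q$ is locally bounded. Also $\chi(0)=0$, because $\mu(B(0,r\epsilon))\to1$.

We claim that, along any sequences $r\to\infty$ and $y_r\to y$,
$$-r^{-\eta}\log q(ry_r)\to\Phi(y).\tag{13}$$
For $\beta=0$ this is immediate, so let $\beta>0$. Put $j(z)=\varphi((y-\beta z)/\alpha)$, and define $j_r$ in the same way with $y_r$. By (12), $q(ry_r)$ lies between constant multiples of
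$$\mathbb E\exp\big(-(1\pm\epsilon)\,r^\eta j_r(X_1/r)\big).$$

**Upper limit.** Fix $z$, and restrict $X_1/r$ to a small ball around $z$ on which $j_r\le j(z)+\epsilon$ for large $r$. The upper limit in (13) is then at most $(1+\epsilon)(j(z)+\epsilon)+\chi(z)$. Let $\epsilon\downarrow0$ and take the infimum over $z$.

**Lower limit.** Outside a sufficiently large closed ball, $j_r\ge j(0)\ge\Phi(y)$ for large $r$. Each point $z$ of that ball is the center of an open ball $B$ such that, for large $r$,
$$\inf_Bj_r\ge j(z)-\epsilon,\qquad\mathbb P(X_1/r\in B)\le e^{-r^\eta(\min(\chi(z),1/\epsilon)-\epsilon)}.$$
A finite subcover shows that the lower limit in (13) is at least $(1-\epsilon)\min(\Phi(y),1/\epsilon)-2\epsilon$. Letting $\epsilon\downarrow0$ proves (13).

Convergence along all such sequences implies that $\Phi$ is continuous and that the convergence is uniform on compact sets. Summing over the experts gives
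$$-\log h_\gamma(ru)=r^\eta\Big(\sum_i\gamma_i\Phi_i(\pi_iu)+o(1)\Big)\qquad\text{uniformly for }|u|=1.$$
If $\Phi_*>0$, then $h_\gamma(x)\le e^{-\Phi_*|x|^\eta/2}$ for large $|x|$. Since $h_\gamma$ is locally bounded, it is integrable. If $\Phi_*<0$, then $h_\gamma\to\infty$ in an open cone, so it is not integrable. ∎
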